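# Quantum Control at the Boundary: a short proof and a sharp criterion for quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free particle on a compact metric graph is steered by changing the phases in its quasi-δ vertex conditions. A theorem of Balmaseda asserts approximate controllability by piecewise $C^2$ controls whose derivatives obey two linear constraints. We prove it for every connected graph other than a single interval, using piecewise constant controls with unrestricted jumps. For the remaining graphs it is false. If the jumps must obey the constraints too, it fails on further graphs. On a connected graph it then holds exactly when the Hamiltonians have no nontrivial common invariant subspace, and in that case smooth controls suffice. The proof invokes no earlier controllability theorem.

## 1. Introduction

We give a short proof of the main theorem of [1], on the approximate controllability of quantum circuits, in every case in which that theorem is true.

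In quantum control at the boundary the differential expression of the Hamiltonian is fixed, and the control is its domain. In [1] the Hamiltonian is the Laplacian on a metric graph. Its vertex conditions contain phases, the end values of a function $\chi(t)=A(t)x+b(t)$ which is affine on each edge. Theorem 6.7 of [1] asserts approximate controllability by piecewise $C^2$ controls such that $A'$ is divergence free and $b'$ is the same on all edges.

This statement needs a correction, since it fails for disconnected graphs and for a single interval. It can also be read in two ways, because the controls may jump, as those constructed in [1] do, while the constraints concern only derivatives. We settle both readings, keeping the wave function continuous in time.

- If the jumps are unrestricted, as in the printed statement, the theorem holds for all connected graphs except the interval, with arbitrary edge lengths and finite couplings (Theorem 5.4).
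- If the jumps obey the constraints too, it can fail even on a cycle (Example 5.7). On a connected graph it holds if and only if the Hamiltonians have no nontrivial common invariant subspace (Theorem 5.3). Smooth controls then suffice (Corollary 5.5).

The argument in [1], and in [2] for the loop, passes to a magnetic Hamiltonian and develops existence and stability estimates for it. It then compares this Hamiltonian with an auxiliary bilinear system, which is perturbed until the controllability theorem of Chambrion et al. [8] applies. The exceptions are lost in this last step: the perturbation must be small in terms of the control time, which itself depends on the perturbation. Later work treats graph-like manifolds by means of weak solutions [3], and form perturbations under non-resonance assumptions [4].

Our route is direct. For a suitable choice of phases, the graph has simple eigenvalues separated from the rest of the spectrum by larger and larger gaps. A transition from a fixed level to a very high one of these resonates with no other transition from a low level. Going up and coming back down therefore produces, in the limit, a rank-one projection. One such projection and the absence of invariant subspaces give every unitary operator.

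Several ingredients are known. Selecting a frequency by averaging, and taking brackets of the results, is standard in bilinear control [6, 7]. Keyl [10] combines recurrence with rank-one projections, which he obtains from rational independence of the spectrum. The closest work is that of Lonigro [14], who shows that irreducibility implies controllability when the controls themselves are rank-one projections. Lemma 4.3 is a variant of his argument. The secular equation in Section 3 is that of Kottos and Smilansky [11]; for its behaviour at zero and the use of its almost periodicity, see Kurasov [12, 13]. Our contribution is to produce the rank-one projection from the vertex conditions.

Section 2 fixes the setting and Section 3 finds the isolated eigenvalues. Section 4 contains the abstract argument, which Section 5 applies to graphs.

## 2. Preliminaries

### 2.1 Quantum graphs and vertex conditions

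Let $G$ be a finite directed graph without isolated vertices, whose edges $e\in E$ are intervals $[0,\ell_e]$. Loops and multiple edges are allowed. Put $\mathcal H=L^2(G)$, with inner product antilinear in the first entry.

Let $J$ be the set of edge ends and $J_v$ the set of ends at the vertex $v$. We write $\psi_j$ for the value of $\psi$ at the end $j$, and $\dot\psi_j$ for its derivative there in the direction pointing out of the edge.

Fix real couplings $\alpha_v$; in [1], $\alpha_v=\deg v\,\tan(\delta/2)$. For a *phase* $\theta\in\mathbb R^J$, let $H_\theta=-d^2/dx^2$ act on the functions in $\bigoplus_e H^2(0,\ell_e)$ such that, for some numbers $\psi(v)$,
$$
e^{i\theta_j}\psi_j=\psi(v)\quad(j\in J_v),\qquad \sum_{j\in J_v}e^{i\theta_j}\dot\psi_j=-\alpha_v\psi(v).\tag{2.1}
$$
These are the quasi-δ conditions. The operator $H_\theta$ is self-adjoint and bounded below, and has compact resolvent. Its form is $\|\psi'\|^2+\sum_v\alpha_v|\psi(v)|^2$, on the edgewise $H^1$ functions satisfying the first condition in (2.1) [5, §§1.4, 3.1].

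A phase is *trivial* if it is constant on every $J_v$. Adding a trivial phase does not change $H_\theta$.

A potential $A\in\mathbb R^E$ is *simple* if, at every vertex, its sums over the incoming and the outgoing edges agree. Let $Z$ be the space of simple potentials. For $A,b\in\mathbb R^E$, let $\theta(A,b)$ be the phase formed by the end values of $Ax+b$.

We shall use three elementary facts.

**(F1)** *Every function in $\operatorname{dom}H_\theta$ has the same boundary data $(\psi_j,\dot\psi_j)_{j\in J}$ as some finite sum of eigenfunctions.* These sums are dense in the graph norm, and the boundary data depend continuously on $\psi$ in that norm and lie in a finite-dimensional space.

**(F2)** *No nonzero $A\in Z$ is the derivative of a continuous function on $G$.* For a function $f$ on the vertices, let $df\in\mathbb R^E$ list its increments along the edges. By definition, $Z$ is the orthogonal complement of all the $df$. Thus $(\ell_eA_e)_e=df$ forces $\sum_e\ell_eA_e^2=0$.

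**(F3)** *Up to a trivial phase, every $\theta$ equals $\theta(A,b)$ with $A\in Z$.* By (F2) and a dimension count, the increments of $\theta$ along the edges can be written as $(\ell_eA_e)_e+df$ with $A\in Z$. Subtract the trivial phase defined by $f$, and take for $b$ the values at the initial ends.

### 2.2 Controllability notions

A control is a piecewise $C^2$ curve $\theta:[0,T]\to\mathbb R^J$, and the state obeys $i\partial_t\psi=H_{\theta(t)}\psi$. The state is continuous at the jumps, so the propagator is the product of those of the pieces, as in [3, Def. 2.5]. The system is *approximately controllable* by a class of controls if their propagators take any unit vector arbitrarily close to any other.

For piecewise constant controls the propagators are products of operators $e^{-itH_\theta}$, and no existence theory is needed. For the other controls we recall Kato's theorem [9, 15]: if self-adjoint operators $K(t)$ have a common domain $D$, and $K(t)\varphi$ is $C^1$ in $t$ for every $\varphi\in D$, then there is a unique unitary propagator which preserves $D$ and solves the Schrödinger equation on $D$.

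To apply it, choose real functions $\xi_\theta$, smooth on each edge and linear in $\theta$, with $\xi_\theta=\theta_j$ near each end $j$. With $\xi=\xi_{\theta(t)}$, the function $e^{i\xi}\psi$ evolves under $-(\partial_x-i\partial_x\xi)^2-\partial_t\xi$ on the fixed domain $\operatorname{dom}H_0$.

The controls of [1, Thm. 6.7] are $\theta(A(t),b(t))$, with $A(t)\in Z$ and $b_e'(t)$ independent of $e$. The two readings are as follows.

- **Unrestricted jumps.** By (F3), every piecewise constant control with values in $\mathbb R^J$ is available.
- **Constrained jumps.** Here $b_e(t)-b_e(0)$ is independent of $e$, so it contributes a trivial phase. Moreover $H_{\theta(A,b)}=e^{-ib}H_{\theta(A,0)}e^{ib}$, so a fixed unitary removes $b(0)$. The controls are then those with values in
$$\Theta_0=\{\theta(A,0):A\in Z\}.$$

**Definition 2.1.** A linear space $\Theta\subset\mathbb R^J$ is *irreducible* if $\{0\}$ and $\mathcal H$ are the only closed subspaces invariant under all $e^{-itH_\theta}$, $t\in\mathbb R$, $\theta\in\Theta$.

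Finally, we use Dirichlet's approximation theorem in the following form: given finitely many real numbers $\lambda_m$, there are arbitrarily large $t$ for which all the $e^{it\lambda_m}$ are as close to $1$ as we wish.

## 3. Isolated eigenvalues of quantum graphs

Call a sequence of eigenvalues $\mu_n\to\infty$ *isolated* if each $\mu_n$ is simple and its distance $d_n$ to the rest of the spectrum tends to infinity.

*Example: simple loop.* On a loop of length one with $\alpha_v=0$, the eigenfunctions of $H_{\theta(A,0)}$ are $e^{i(2\pi n-A)x}$, $n\in\mathbb Z$. For $0<A<\pi$, their eigenvalues $(2\pi n-A)^2$ form an isolated sequence. △

Part of this picture survives on every connected graph.

**Lemma 3.1.** *If $G$ is connected, there is $\theta\in\Theta_0$ such that $H_\theta$ has an isolated sequence of eigenvalues whose eigenfunctions vanish at no vertex.*

*Proof.* For $k\ne0$, write a solution of $-\psi''=k^2\psi$ as $a_je^{iky}+c_je^{-iky}$, where $y$ is the distance along the edge from the end $j$. Then $c=Re^{ikL}a$, where $R$ exchanges the two ends of each edge and $L$ is the diagonal matrix of lengths.

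Let $Q$ be the orthogonal projection of $\mathbb C^J$ onto the vectors satisfying the first condition in (2.1). Let $\gamma$ be the diagonal matrix equal to $\alpha_v/\deg v$ on $J_v$. Conditions (2.1) read $(1-Q)(a+c)=0$ and $ikQ(a-c)=\gamma(a+c)$, that is,
$$
a=S(k)Re^{ikL}a,\qquad S(k)=\frac{ik+\gamma}{ik-\gamma}\,Q-(1-Q).
$$
As $|k|\to\infty$, $S(k)$ tends to $2Q-1$, which is its exact value for $\alpha=0$. Put $M(k)=(2Q-1)Re^{ikL}$.

We first find $\theta=\theta(A,0)\in\Theta_0$ and $\kappa\ge0$ such that
$$
\ker(1-M(\kappa))=\mathbb Ca,\quad \|a\|=1,\quad\text{and } a+Re^{i\kappa L}a\text{ has no zero entry.}\tag{3.1}
$$

If $Z=\{0\}$, take $A=0$ and $\kappa=0$. A vector $a$ is in the kernel exactly when $a+Ra$ is constant on each $J_v$ and $a-Ra$ has zero sum on each $J_v$. The second condition says that $a-Ra$ defines a complex simple potential, so $a=Ra$. By connectedness, the kernel consists of the constant vectors.

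If $Z\neq\{0\}$, take a small nonzero $A\in Z$. For $\alpha=0$, the substitution $\varphi=e^{iAx}\psi$ gives the form $\|\varphi'-iA\varphi\|^2$ on continuous functions. By min–max, the square roots of its eigenvalues differ by at most $\max|A_e|$ from those at $A=0$. Hence its lowest eigenvalue $\kappa^2$ is simple and small. The normalized ground state has $\|\varphi'\|\le\kappa+\max|A_e|$, so it is uniformly close to a nonzero constant and has a continuous logarithm. If $\kappa=0$, then $(\log\varphi)'=iA$, against (F2). So $\kappa>0$, and this ground state gives (3.1).

Since $M(\kappa)$ is unitary, its eigenvalue $1$ is algebraically simple. The derivative of this eigenvalue with respect to $k$ is $\langle a,M'(\kappa)a\rangle=i\langle a,La\rangle\neq0$. Thus $\kappa$ is a simple zero of $\det(1-M(z))$, and the only zero in some disc $|z-\kappa|\le r$.

Now choose $k_n\to\infty$ with $e^{ik_nL}\to1$. Uniformly on the disc,
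$$
M_n(z):=S(k_n+z)Re^{i(k_n+z)L}\longrightarrow M(z).
$$
By Hurwitz's theorem, for large $n$ the function $\det(1-M_n)$ has exactly one zero $z_n$ in the disc. This zero is simple, and $z_n\to\kappa$. Therefore $\mu_n=(k_n+z_n)^2$ is a simple eigenvalue of $H_\theta$. In particular $z_n$ is real, and $d_n\ge r\sqrt{\mu_n}/2$ for large $n$. The unit vectors in $\ker(1-M_n(z_n))$ converge to $a$ up to phase factors, so by (3.1) the eigenfunctions eventually vanish at no vertex. ∎

## 4. Time evolution

In this section $H$ is any self-adjoint operator on $\mathcal H$ which is bounded below and has compact resolvent. Let $\mathcal D$ be the space of finite sums of its eigenvectors. Let $P_\lambda$ be the projection onto $\ker(H-\lambda)$, which is zero if $\lambda$ is not an eigenvalue. We write $ww^\dagger$ for the operator $\psi\mapsto\langle w,\psi\rangle w$.

Let $\mathcal G$ be a strongly closed subgroup of the unitary group $\mathcal U(\mathcal H)$ which contains all $e^{itH}$. Call a linear map $X:\mathcal D\to\mathcal H$ *tangent* if there are $g_s\in\mathcal G$, $s\in\mathbb R$, such that
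$$
g_s\phi=\phi+sX\phi+o(s)\qquad(s\to0)
$$
for every $\phi\in\mathcal D$. No continuity in $s$ is required. By unitarity, $g_s\to1$ strongly and $X$ is skew-symmetric. For $\omega\in\mathbb R$, define on $\mathcal D$
$$
X_\omega=\sum_\lambda P_{\lambda+\omega}XP_\lambda .
$$

**Lemma 4.1.**

1. *The tangent maps form a real vector space, closed under pointwise limits of sequences.*
2. *If $X$ is tangent, so is $zX_\omega+\bar zX_{-\omega}$ for all $z\in\mathbb C$ and $\omega\in\mathbb R$.*
3. *Let $X$ be tangent, and let $\mathcal D$ be a union of finite-dimensional $X$-invariant subspaces. Then $e^{tX}\in\mathcal G$ for all real $t$. If $Y$ is tangent and $Y\mathcal D\subset\mathcal D$, then $[X,Y]$ is tangent.*

*Proof.* (1) Rescaling $s$ gives real multiples. The identity $g_sh_s-1=g_s(h_s-1)+(g_s-1)$ gives sums. Let $X_n\to X$ pointwise, with families $g^n_s$, and let $(\phi_m)$ be an eigenbasis. Choose $s_n\downarrow0$ such that
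$$\|g^n_s\phi_m-\phi_m-sX_n\phi_m\|\le|s|/n\qquad(m\le n,\ 0<|s|\le s_n).$$
Taking $g_s=g^n_s$ for $s_{n+1}<|s|\le s_n$ shows that $X$ is tangent.

(2) If $g\in\mathcal G$ maps $\mathcal D$ onto itself, then $gXg^{-1}$ is tangent. By (1), applied to Riemann sums, so is
$$
\frac1T\int_0^T(ze^{-i\omega t}+\bar ze^{i\omega t})\,e^{itH}Xe^{-itH}\,dt .
$$
The time average of $e^{it(H-\nu)}$ converges strongly to $P_\nu$. Hence this map converges pointwise to $zX_\omega+\bar zX_{-\omega}$ as $T\to\infty$.

(3) The exponential $e^{tX}$ is an isometry of $\mathcal D$ onto itself, so it extends to a unitary operator. On a finite-dimensional invariant subspace $F\subset\mathcal D$, telescoping gives
$$
\big\|\big((g_{t/m})^m-e^{tX}\big)|_F\big\|\le m\,\big\|(g_{t/m}-e^{tX/m})|_F\big\|\longrightarrow0 .
$$
Thus $e^{tX}\in\mathcal G$. Finally, $[X,Y]$ is the pointwise limit of the tangent maps $(e^{tX}Ye^{-tX}-Y)/t$ as $t\to0$. ∎

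The next proposition is the central step.

**Proposition 4.2.** *Let $(\mu_n)$ be an isolated sequence of eigenvalues of $H$, with unit eigenvectors $u_n$. Suppose there is an eigenvector $\phi$ such that, for each $n$, some tangent $X$ has $\langle u_n,X\phi\rangle\ne0$. Then there is a unit vector $w$ with $e^{itww^\dagger}\in\mathcal G$ for all real $t$.*

*Proof.* Let $H\phi=\lambda\phi$. Fix $n$ with $\omega=\mu_n-\lambda>0$, and take the corresponding $X$. Whenever $d_m>\omega$, the maps $X_{\pm\omega}$ preserve the span of the eigenvectors with eigenvalue at most $\mu_m$. So Lemma 4.1 shows that
$$
C_n=[X_\omega+X_{-\omega},\ iX_\omega-iX_{-\omega}]=2i(X_{-\omega}X_\omega-X_\omega X_{-\omega})
$$
is tangent.

Now fix an eigenvalue $\nu$ and let $n$ be large. Then $\nu-\omega$ lies below the spectrum, and $\nu+\omega=\mu_n+(\nu-\lambda)$ is an eigenvalue only if $\nu=\lambda$. Hence $C_nP_\nu=0$ if $\nu\ne\lambda$, while
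$$
C_nP_\lambda=2iP_\lambda XP_{\mu_n}XP_\lambda=-2i\,w_nw_n^\dagger,\qquad w_n=P_\lambda Xu_n .
$$
Here $w_n\neq0$, because $\langle w_n,\phi\rangle=-\langle u_n,X\phi\rangle$.

Since $P_\lambda$ has finite rank, a subsequence of $w_n/\|w_n\|$ converges to a unit vector $w$. Along it, $-C_n/(2\|w_n\|^2)\to iww^\dagger$ pointwise on $\mathcal D$. Parts (1) and (3) of Lemma 4.1 finish the proof. ∎

**Lemma 4.3** (cf. [14, §2.2]). *Suppose that $\mathcal G$ contains all $e^{itww^\dagger}$ for some unit vector $w$. Suppose also that it contains a family of strongly continuous one-parameter groups with no nontrivial common closed invariant subspace. Then $\mathcal G=\mathcal U(\mathcal H)$.*

*Proof.* The set
$$O=\{x\in\mathcal H: e^{itxx^\dagger}\in\mathcal G\text{ for all }t\in\mathbb R\}$$
is closed, and invariant under $\mathcal G$ and under scalar multiplication.

Let $x,y\in O$ be independent and not orthogonal. Their one-parameter groups rotate the Bloch sphere of $\operatorname{span}\{x,y\}$ about two different axes. Such rotations generate $SO(3)$, which is transitive on the sphere. Hence $\operatorname{span}\{x,y\}\subset O$.

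By Zorn's lemma there is a maximal linear subspace $N\subset O$ containing $w$, and it is closed. If $y\in O$ is not orthogonal to $N$, the vectors $x\in N$ with $\langle x,y\rangle\neq0$ are dense in $N$. Then $N+\mathbb Cy\subset O$, so $y\in N$. Thus $O\subset N\cup N^\perp$.

A continuous path of unit vectors in $O$ therefore cannot leave $N$. So $N$ is invariant under the given groups, and $N=\mathcal H$. By diagonalization, $\mathcal G$ contains every unitary which is the identity on the orthogonal complement of a finite-dimensional subspace. These are strongly dense in $\mathcal U(\mathcal H)$. ∎

## 5. Boundary driven dynamics

### 5.1 Varying the vertex conditions

A small change of phase couples eigenfunctions through their boundary data. For $\eta\in\mathbb R^J$, put
$$
W_\eta(u,\phi)=\sum_{j\in J}\eta_j\big(\overline{u_j}\,\dot\phi_j-\overline{\dot u_j}\,\phi_j\big).
$$

**Lemma 5.1.** *Let $H=H_\theta$, $\eta\in\mathbb R^J$, $t\in\mathbb R$ and $g_s=e^{-itH_{\theta+s\eta}}e^{itH}$. There is a linear map $X$ such that $g_s\phi=\phi+sX\phi+o(s)$ for all $\phi\in\mathcal D$. If $Hu=\mu u$ and $H\phi=\lambda\phi$, then*
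$$
\langle u,X\phi\rangle=W_\eta(u,\phi)\int_0^te^{-i(\mu-\lambda)\tau}\,d\tau.\tag{5.1}
$$

*Proof.* Let $H\phi=\lambda\phi$, and put $\xi=\xi_\eta$ and $K_s=H_{\theta+s\eta}-\lambda$. The function $\phi_s=e^{-is\xi}\phi$ lies in $\operatorname{dom}K_s$, and $\phi_s=\phi-is\xi\phi+O(s^2)$ in the edgewise $H^2$ norm. So
$$K_s\phi_s=isf+O(s^2),\qquad f=(\xi\phi)''+\lambda\xi\phi .$$
Insert these expansions in $(e^{-itK_s}-1)\phi_s=-i\int_0^te^{-i\tau K_s}K_s\phi_s\,d\tau$. Since $g_s\phi=e^{-itK_s}\phi$, we get
$$
g_s\phi-\phi=s\Big[\int_0^te^{-i\tau K_s}f\,d\tau+i(e^{-itK_s}-1)\xi\phi\Big]+O(s^2).\tag{5.2}
$$
The right side is $O(s)$ for every eigenfunction and every $t$. Hence $e^{-itH_{\theta+s\eta}}\to e^{-itH}$ strongly. The bracket therefore converges to its value at $s=0$, which defines $X\phi$.

The inner product of $u$ with this value is the integral in (5.1) multiplied by
$$
\langle u,f\rangle+(\mu-\lambda)\langle u,\xi\phi\rangle=\langle u,(\xi\phi)''\rangle-\langle u'',\xi\phi\rangle .
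$$
By Green's formula, this equals $W_\eta(u,\phi)$. ∎

The same formula gives a test for irreducibility. Call an end $j$ *free* for $\Theta$ if its vertex has degree at least two and $\Theta$ contains the $j$th coordinate vector.

**Lemma 5.2.** *Let $G$ be connected and $\Theta\subset\mathbb R^J$ a linear space. If no eigenfunction of $H_0$ vanishes identically on all the edges having a free end, then $\Theta$ is irreducible.*

*Proof.* We recall why $H_0$ has a simple, strictly positive ground state $\phi^0$. If $\phi$ is a real ground state, then $|\phi|$ also minimizes the form, so it is an eigenfunction. At a zero of a nonnegative eigenfunction all first derivatives vanish; at a vertex this follows from (2.1). The function would then vanish on the adjacent edges, and hence everywhere. So real ground states have no zeros, and no two of them are orthogonal.

Let $N$ be a closed subspace invariant as in Definition 2.1. Then $N^\perp$ is invariant too, and both are spanned by eigenfunctions of $H_0$. Exchanging them if necessary, assume $\phi^0\in N$.

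Let $j$ be a free end. For eigenfunctions $u\in N^\perp$ and $\phi\in N$, apply Lemma 5.1 with $\theta=0$ and $\eta$ the $j$th coordinate vector. Since $\langle u,g_s\phi\rangle=0$ for all $s$ and $t$,
$$
\overline{u_j}\,\dot\phi_j=\overline{\dot u_j}\,\phi_j.\tag{5.3}
$$
Taking $\phi=\phi^0$ gives $\dot u_j=\rho u_j$ for all such $u$, where $\rho=\dot\phi^0_j/\phi^0_j$ is real.

Suppose that one of them has $u_j\ne0$. Then (5.3) gives $\dot\phi_j=\rho\phi_j$ for the eigenfunctions in $N$ as well. By (F1), this relation holds throughout $\operatorname{dom}H_0$. But at a vertex of degree at least two, (2.1) allows $\psi_j=0$ with $\dot\psi_j=1$, a contradiction.

So $u_j=\dot u_j=0$, and every eigenfunction in $N^\perp$ vanishes on every edge with a free end. Therefore $N^\perp=\{0\}$. ∎

### 5.2 The controllability problem

**Theorem 5.3.** *Let $G$ be connected, and let $\Theta$ be a linear space with $\Theta_0\subset\Theta\subset\mathbb R^J$. The system is approximately controllable by piecewise $C^2$ controls with values in $\Theta$ if and only if $\Theta$ is irreducible. In that case the propagators of piecewise constant controls with values in $\Theta$ are strongly dense in $\mathcal U(\mathcal H)$.*

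*Proof.* The projection $\Pi$ onto a common invariant subspace commutes with every $H_\theta$, $\theta\in\Theta$. So $\langle\psi,\Pi\psi\rangle$ has zero derivative along solutions, and by density it is conserved by all propagators. This proves necessity.

Now let $\Theta$ be irreducible. Let $\mathcal G$ be the strong closure in $\mathcal U(\mathcal H)$ of the finite products of operators $e^{-itH_\theta}$, $t>0$, $\theta\in\Theta$. For each $\theta$, Dirichlet's theorem gives $t_n\to\infty$ with $e^{-it_nH_\theta}\to1$ strongly. Hence $e^{itH_\theta}=\lim e^{-i(t_n-t)H_\theta}\in\mathcal G$, and $\mathcal G$ is a group.

Take $H=H_\theta$ from Lemma 3.1, with isolated eigenvalues $\mu_n$ and unit eigenfunctions $u_n$. The space $\Theta$ contains a nontrivial phase $\eta$, since otherwise all its Hamiltonians coincide and it is not irreducible. Choose a vertex $v$ and $j,j'\in J_v$ with $\eta_j\ne\eta_{j'}$.

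Let $h\in\operatorname{dom}H$ have $\dot h_j=e^{-i\theta_j}$, $\dot h_{j'}=-e^{-i\theta_{j'}}$ and all other boundary data zero. Then
$$
W_\eta(u_n,h)=(\eta_j-\eta_{j'})\,\overline{u_n(v)}\ne0\qquad\text{for all }n.
$$
By (F1), we may take $h$ to be a finite sum of eigenfunctions. One of them, say $\phi$ with eigenvalue $\lambda$, has $W_\eta(u_n,\phi)\ne0$ for infinitely many $n$ with $\mu_n>\lambda$.

For these $n$, Lemma 5.1 with $t=\pi/(\mu_n-\lambda)$ gives a tangent $X$ with $\langle u_n,X\phi\rangle\ne0$. Proposition 4.2 and Lemma 4.3 now give $\mathcal G=\mathcal U(\mathcal H)$. ∎

The case $\Theta=\Theta_0$ settles the problem with constrained jumps. The case $\Theta=\mathbb R^J$ gives the statement printed in [1].

**Theorem 5.4.** *Let $G$ be connected and not a single edge with two distinct endpoints. Then the quasi-δ system on $G$ is approximately controllable by piecewise constant controls $\chi(t)=A(t)x+b(t)$, with $A(t)$ simple and no restriction on the jumps of $b$. In particular, these controls are piecewise $C^2$, with $A'$ simple and $b'_e$ independent of $e$. On all other graphs the system is not approximately controllable.*

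*Proof.* Every edge has an end at a vertex of degree at least two, so $\mathbb R^J$ is irreducible by Lemma 5.2. Apply Theorem 5.3 and (F3). The resulting controls have $A'=b'=0$ on each piece.

On a disconnected graph the norm on each component is conserved. On an interval every phase is trivial, so an eigenfunction only acquires a scalar factor. ∎

**Corollary 5.5.** *If $G$ and $\Theta$ are as in Theorem 5.3 and $\Theta$ is irreducible, the system is approximately controllable by smooth controls with values in $\Theta$ and $\theta(0)=\theta(T)=0$.*

*Proof.* Take a piecewise constant control. Insert smooth ramps in $\Theta$ of duration $\tau$, flat at their endpoints, at each jump and at both ends. It suffices to show that the propagator $U_\tau$ of a ramp tends strongly to $1$ as $\tau\to0$.

A smooth function $f$ supported away from the vertices lies in every $\operatorname{dom}H_\theta$. Along a solution we therefore have $|\partial_t\langle f,\psi\rangle|\le\|f''\|\,\|\psi\|$, so
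$$|\langle f,(U_\tau-1)\psi_0\rangle|\le\tau\|f''\|\,\|\psi_0\|.$$
Such $f$ are dense. Thus $U_\tau\to1$ weakly, and by unitarity strongly. ∎

For $\Theta=\Theta_0$, this proves the smooth version [1, Cor. 6.8] whenever it is true.

**Remark 5.6.** The proof in [1] takes $b=0$ and keeps $e^{iAx}\psi$, rather than $\psi$, continuous at the jumps of $A$. This makes no difference for the controls of Corollary 5.5.

In general, under that convention, a jump from $0$ to $A$ followed by a fast ramp back acts in the limit as $e^{-iAx}$. The criterion for $\Theta_0$ then holds with the groups $e^{itAx}$, $A\in Z$, added to Definition 2.1. Indeed, irreducibility of the enlarged family forces $Z\ne\{0\}$, so $\Theta_0$ contains a nontrivial phase by (F2). The rank-one projection is obtained as before, and Lemma 4.3 applies to the enlarged family. Necessity follows from the same conservation law.

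### 5.3 Examples

All the examples concern constrained jumps, that is, $\Theta=\Theta_0$.

*Example: simple loop.* A potential supported on one loop is simple, so the terminal end of any loop is free. By Lemma 5.2 and Corollary 5.5, the loop and all bouquets are approximately controllable by smooth controls $\chi=A(t)x$, for all lengths and couplings. So are two loops joined by an edge: an eigenfunction vanishing on both loops has zero value and derivative at the ends of that edge. △

**Example 5.7.** Let $G$ be a directed cycle with two edges of equal length, and equal couplings at its two vertices. The simple potentials are $(A,A)$. Exchanging the two edges commutes with every $H_\theta$, $\theta\in\Theta_0$, and with multiplication by $Ax$. Symmetric states therefore stay symmetric, under either convention at the jumps. Thus [1, Cor. 6.8] and the constrained reading of [1, Thm. 6.7] fail here, although $G$ is connected and $Z\ne\{0\}$. △

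**Example 5.8.** Let $G$ be connected, with every edge on a cycle and rationally independent lengths. A suitable integer combination of unit flows around cycles gives $A\in Z$ with nonzero integer entries. By Kronecker's theorem, the line $s\mapsto(sA_e\ell_e)_e$ is dense modulo $2\pi$.

The operator $e^{-itH_\theta}$ is $2\pi$-periodic in each $\theta_j$. It is also strongly continuous in $\theta$, since (5.2) is uniform for bounded $\eta$. Hence $\Theta_0$ has the same invariant subspaces as the space of all phases supported on terminal ends, which is irreducible by Lemma 5.2. Smooth controls $\chi=A(t)x$ therefore suffice. This includes the graph $G_2$ of [1] when its lengths are rationally independent. △

## 6. Conclusions

For the phase controls of [1] on a connected graph, a common invariant subspace is the only obstruction to approximate controllability. With unrestricted jumps it occurs only for the interval. With constrained jumps it can also come from a symmetry, or from the absence of nonzero simple potentials.

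The proof needs only one sequence of isolated eigenvalues, and the rest of the spectrum may be degenerate or resonant. Like the statement in [1], it gives no bound on the control time. Lemma 3.1 is one-dimensional, so the higher-dimensional circuits of [3] are not covered.
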